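# The exact recovery threshold of nonconvex group IRLS: the counting bound and the critical exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex $\ell_{2,q}$ penalties are commonly minimized by iteratively reweighted least squares (IRLS). Existing theory bounds the error of a global minimizer and shows that the algorithm reaches some stationary point. We determine when the algorithm itself, without smoothing and from its usual starting point, finds the signal. We consider Gaussian designs, groups of at least polylogarithmic size, and active groups of comparable norms. The iteration has an explicit phase transition, which lies strictly below that of the group Lasso for every $0<q<1$. When a fixed fraction of at most $4/5$ of the groups is active, the transition equals the counting bound of one observation per nonzero coefficient if and only if $q\le 2/3$. For very sparse signals with equal group norms, every $q<1$ attains this bound. At some sample sizes the algorithm then recovers the signal exactly although every global minimizer of its objective is wrong. With noise, the square-root version identifies the support and nearly attains the oracle risk, with one tuning parameter for all sufficiently small noise levels.

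## 1. Introduction

Many high-dimensional signals are sparse at the level of known groups of coordinates. They are observed through the linear model
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p}.\tag{1}$$
Suppose that there are $J$ groups of size $T$, of which $s$ are active. There are then $s^*=sT$ coefficients to determine, and we call $n\ge s^*$ the *counting bound*. The group Lasso does not reach it. For Gaussian $X$, large groups and $s/J\to\theta$, it needs $n/p>2\theta-\theta^2$ [1, 2], which is about $2s^*$ observations for a very sparse signal.

The penalty $\sum_j\|\beta_j\|^q$ with $0<q<1$ is a popular remedy [3, 4]. Xie and Yang [5] combine it with a square-root loss and a smoothness penalty in their NS³R estimator, which they compute by unsmoothed IRLS from a ridge estimate. They give error bounds for a global minimizer and show that the algorithm converges to a stationary point. These two points need not be related: the origin, for example, is always a local minimizer. Their simulations instead measure how often the *algorithm* recovers $\beta^*$, and find that $q=0.5$ does best and $q=0.9$ worst. This raises the question of exactly which $n$, $s$ and $q$ allow the iteration to find the signal.

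The iteration is a group version of FOCUSS [6]. For smoothed IRLS, global recovery is known in the convex case [7, 8], and superlinear convergence is known near the signal in the nonconvex case [7, 9]. These results assume a null space or restricted isometry property and do not locate a threshold. Kaushik, Romberg and Muthukumar [10] give exact asymptotics for grouped IRLS with a fresh sample in every step. Dynamics with reused data are studied in [11, 12], without a sparse recovery threshold. Closest in outcome is the work of Donoho, Johnstone and Montanari [2], where message passing with a James–Stein denoiser approaches the counting bound for large groups. So the bound is known to be reachable by a purpose-built method. To our knowledge, the threshold of $\ell_{2,q}$ reweighting was unknown for every $q<1$.

Our contributions are the following.

- We find the phase transition $\delta_q(\theta)$ of the iteration and prove global superlinear convergence to $\beta^*$ above it. For $\theta\le4/5$, it equals the counting bound exactly when $q\le2/3$.
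- We show that the iteration can be strictly better than the estimator it is meant to compute. For every $q<1$, there are sample sizes at which it succeeds and all global minimizers fail.
- We prove support recovery and a near-oracle error bound for the square-root iteration at constant signal-to-noise ratio, everywhere above the same curve.

We treat the group penalty only. The smoothness penalty of [5] is not covered.

Section 2 states the results. Section 3 reduces the algorithm to a deterministic recursion and analyzes it. Section 4 concludes, and the appendices contain the proofs.

## 2. Methodology

### 2.1. The model and the iteration

Throughout, $X$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\beta^*\neq0$ is deterministic. We write $\beta_j$ and $X_j$ for the $j$-th block, $\mathbb G$ for the set of active groups, and
$$b_j=\|\beta_j^*\|,\qquad m=n/T .$$
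Norms are Euclidean or spectral. The NS³R criterion without its smoothness term is
$$F(\beta)=\|y-X\beta\|+\lambda_1T^{q/2}\sum_{j=1}^J\|\beta_j\|^q,\qquad\lambda_1>0.\tag{2}$$

**Algorithm 1 (group IRLS).** Start from $\gamma_j^0=1$ and $\mu_0\ge0$. For $k=0,1,\dots$, compute
$$\beta^k=\arg\min_\beta\Big\{\frac1n\|y-X\beta\|^2+\mu_k\sum_j\frac{\|\beta_j\|^2}{\gamma_j^k}\Big\},$$
$$\gamma_j^{k+1}=\|\beta_j^k\|^{2-q},\qquad \mu_{k+1}=\frac{\lambda_1qT^{q/2}}{n}\|y-X\beta^k\|.$$

This is iteration (21) of [5] with $\lambda_2=0$ and screening switched off. A group with $\gamma_j^k=0$ is held at zero. If $\mu_k=0$, the step minimizes $\sum_j\|\beta_j\|^2/\gamma_j^k$ subject to $X\beta=y$.

Thus $\mu_0=0$ gives a parameter-free, scale-equivariant iteration that starts at the minimum-norm solution. Along it, $\sum_j\|\beta_j^k\|^q$ does not increase, because $t\mapsto t^{q/2}$ is concave and the previous iterate is feasible.

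We fix $0<q<1$ and $\Lambda\geq1$, and assume $1\le b_j\le\Lambda$ on $\mathbb G$. We let $J\to\infty$ and $T/\log J\to\infty$ in one of two regimes.

- **(P)** $s/J\to\theta$ and $n/p\to\delta$, where $0<\theta<\delta<1$.
- **(S)** $s\to\infty$, $s/J\to0$ and $n/s^*\to\alpha\in(1,\infty)$. At least a fixed positive fraction of the active groups have $b_j=1$.

Unless stated otherwise, $c,C>0$ depend only on $q$, $\Lambda$ and the parameters of the regime. "With high probability" means with probability tending to one.

### 2.2. Theoretical properties

**Definition 1.** Put $\nu=2(1-q)/(2-q)$. For $0<\theta\le\delta<1$ and $R\ge1$, let $0<x\le a<1$ be the unique solution of
$$\theta a+(1-\theta)x=\delta,\qquad \frac a{1-a}=\frac{Rx}{1-x},\tag{3}$$
and set
$$\Psi(R;\theta,\delta)=(1-x)^2(1-\theta+\theta R^{-\nu})-(1-\delta).$$
The *threshold* $\delta_q(\theta)$ is the supremum of those $\delta\in(\theta,1)$ for which $\Psi(R;\theta,\delta)\ge0$ for some $R\ge1$. If there are none, $\delta_q(\theta)=\theta$.

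**Proposition 1.**

(i) *For all $q,\theta\in(0,1)$, we have $\delta_q(\theta)<2\theta-\theta^2$ and $\delta_q(\theta)\le\theta+\theta(\theta/\nu)^{2(1-q)/q}$.*

(ii) *If $q\le2/3$ and $\theta\le4/5$, then $\delta_q(\theta)=\theta$. If $q>2/3$, then $\delta_q(\theta)>\theta$ for every $\theta$.*

The next two theorems show that this curve is the phase transition of Algorithm 1.

**Theorem 1 (Global recovery).** *Let $\sigma=\mu_0=0$.*

(i) *Assume (P) with $\delta>\delta_q(\theta)$. For each $t>0$ and each sufficiently large fixed $k$, with high probability $\max_j\|\beta_j^k-\beta_j^*\|\le t$.*

(ii) *Assume either (P) with $\delta>\delta_q(\theta)$, or (S). There are $C$ and $K\le C\log\log J$ such that, if $\min\{T,s\}\ge(\log J)^C$, then with high probability*
$$\|\beta^k-\beta^*\|\le\exp\{-(2-q)^{k-K}\}\qquad\text{for all }k>K.$$

**Theorem 2 (Sharpness).** *Let $\sigma=\mu_0=0$, let $b_j=1$ on $\mathbb G$, and assume (P).*

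(i) *If $\delta<\delta_q(\theta)$, then with high probability*
$$\|\beta^k-\beta^*\|\ge c\|\beta^*\|\tag{4}$$
*for all $k\le c\log\min\{T/\log J,\,J\}$.*

(ii) *If $q>2/3$, there is $\delta'=\delta'(q,\theta)>\theta$ such that, for $\delta<\delta'$, with high probability (4) holds for all $k\ge0$.*

**Remark 1.** (i) The first parts of the two theorems give a phase transition in the sense of [2], where the dimension tends to infinity before the number of iterations. The second parts concern the whole sequence of iterates. For $\theta\le4/5$, they show that convergence to $\beta^*$ is guaranteed at every $\delta>\theta$ if and only if $q\le2/3$.

(ii) The counting bound cannot be crossed. If $\beta^k\to\beta^*$, the optimality conditions put $(\beta_j^*/b_j^{2-q})_{j\in\mathbb G}$ in the range of $X_{\mathbb G}^\top$. This has probability zero when $n<s^*$.

(iii) The exponent has a simple meaning. At the counting bound, shrinking the active groups by a small fraction $w$ saves a penalty of order $w$ per group. It forces null groups of norm of order $w^{3/2}$, which cost $w^{3q/2}$. The two effects balance at $q=2/3$.

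Theorem 1 could not have been proved by showing that the algorithm finds a global minimizer.

**Theorem 3 (Failure of global minimizers).** *For $0<q\le1$ there is $\alpha_q\in(1,2]$, with $\lim_{q\to1}\alpha_q=\alpha_1=2$, such that the following holds. Let $\sigma=0$, let $b_j=1$ on $\mathbb G$, and assume (S) with $\alpha<\alpha_q$. With high probability, for every $\lambda_1>0$, every global minimizer $\hat\beta$ of (2) satisfies*
$$\|\hat\beta-\beta^*\|\ge c\|\beta^*\|.$$
*So does every minimizer of $\sum_j\|\beta_j\|^q$ subject to $X\beta=y$.*

For noisy data, introduce the noise level per group and the normalized tuning parameter,
$$\varsigma=\sigma\sqrt{T/n},\qquad\kappa=\lambda_1qT^{(q-1)/2}.$$
Under (P), a fixed $\varsigma>0$ means that $\|\beta^*\|^2/\sigma^2$ is of constant order.

**Theorem 4 (Oracle property).** *Assume (P) with $\delta>\delta_q(\theta)$. There are $c,C>0$ with the following property. Fix $\mu_0,\kappa,\varsigma>0$ with $\mu_0\le c$ and $C\varsigma^{1-q}\le\kappa\le c$. For each $t\in(0,1/2)$ and each sufficiently large fixed $k$, with high probability*
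$$\max_{j\notin\mathbb G}\|\beta_j^k\|\le t,\qquad\min_{j\in\mathbb G}\|\beta_j^k\|\ge\frac12,\qquad\|\beta^k-\beta^*\|^2\le(1+C\kappa^2+t)\frac{\sigma^2s^*}{n-s^*}.$$

**Remark 2.** (i) Least squares on the true support has risk $\sigma^2s^*/(n-s^*-1)$. One screening step at any level in $(t,1/2)$ returns exactly $\mathbb G$, and refitting then gives this oracle estimator.

(ii) A single $\kappa$ serves all noise levels with $\varsigma^{1-q}\le\kappa/C$. In this range the computed estimate has the $\sigma$-free tuning sought in [5]. The choice of $\kappa$ does use the scale of the signal, through the normalization $b_j\ge1$.

## 3. State evolution and global convergence analysis

### 3.1. A deterministic recursion

Start from $(\bar\gamma^0,\bar\mu_0)=(\gamma^0,\mu_0)$. Given the current $(\bar\gamma,\bar\mu)$, let $\ell>0$ be the unique number for which
$$a_j=\frac{\bar\gamma_j}{\bar\gamma_j+\ell},\quad\rho=\frac{\bar\mu}{\ell}\qquad\text{satisfy}\qquad\frac1m\sum_ja_j+\rho=1.\tag{5}$$
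Define
$$\tau^2=\frac{\sigma^2+\sum_j(1-a_j)^2b_j^2}{m-\sum_ja_j^2},\qquad N_j=a_j\sqrt{b_j^2+\tau^2},\qquad E_j=\sqrt{(1-a_j)^2b_j^2+a_j^2\tau^2}.\tag{6}$$
The next state is $\bar\gamma_j'=N_j^{2-q}$ and $\bar\mu'=\kappa\rho\tau$. We attach the index $k$ when needed. Note that $\sum_jE_j^2=m\tau^2-\sigma^2$.

For one step with deterministic weights, (5) and (6) are the familiar equations of high-dimensional ridge regression [13]. Here the weights depend on $X$. Moreover, unsmoothed IRLS can lose a group permanently, so we must control every group for a growing number of steps.

We allow any deterministic $\gamma^0$ with $\gamma_j^0=1$ off $\mathbb G$ and $\gamma_j^0\ge1$ on $\mathbb G$. By induction, the null groups share one weight $\bar\gamma_\circ$ and one value $a_j=x$, and $a_j\ge x$ on $\mathbb G$. Hence
$$x\le \frac mJ,\qquad (J-s)x+m\rho\ge m-s,\qquad m-\sum_ja_j^2=\sum_ja_j(1-a_j)+m\rho\ge\Big(1-\frac mJ\Big)(m-s).\tag{7}$$

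**Proposition 2 (Groupwise state evolution).** *Let $\eta\in(0,1)$, $s\le(1-\eta)m$ and $m\le(1-\eta)J$. Put $d_0=\sqrt{(\log J)/T}+m^{-1/2}$, and suppose that*
$$\max_j(1-a_j^k)b_j\le L\tau_k\qquad(k\le K).\tag{8}$$
*There is $C_0=C_0(\eta,L)$ such that, if $C_0^{K+1}d_0\le1$, then with probability at least $1-1/J$,*
$$\Big|\frac{\|\beta_j^k\|}{N_j^k}-1\Big|+\Big|\frac{\|\beta_j^k-\beta_j^*\|}{E_j^k}-1\Big|\le C_0^{k+1}d_0\qquad\text{for all }j\text{ and all }k\le K.$$

The proof adapts the leave-one-out method of [14, 15]. Deleting a group moves the other blocks in directions nearly orthogonal to them. It therefore barely changes their norms, which determine the weights.

### 3.2. Global convergence analysis

In this subsection $\sigma=\mu_0=0$ and $R_j=\bar\gamma_j/\bar\gamma_\circ$. A prime denotes the next step.

**Lemma 1 (Sufficient descent and balance).** *The recursion satisfies*
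$$\sum_jN_j^q-\sum_j(N_j')^q\ge\frac q2\sum_jN_j^{q-2}(N_j-N_j')^2,\tag{9}$$
$$(1-x)^2\sum_j(R_j')^{2-\nu}R_j^{-2}=J-m.\tag{10}$$

By (9), a recursion whose error stays large must nearly stop. By (10), it can stop only where $(1-x)^2\sum_jR_j^{-\nu}=J-m$. For equal group norms this is the equation $\Psi=0$, and equal norms turn out to be the least favorable case. This gives the following result.

**Lemma 2.** *Let $\gamma_j^0=1$ for all $j$. Under (P) with $\delta>\delta_q(\theta)$, there is $K_0$ independent of $J$ such that, for large $J$,*
$$\tau_k\le\exp\{-(2-q)^{k-K_0}\}\qquad(k\ge K_0).$$
*Under (S), for large $J$ and $k\geq1$, we have $\tau_k\le CJ\exp\{-c((3-q)/2)^k\}$. In both cases, (8) holds for all $k$ with a constant $L$.*

## 4. Conclusions and future works

We have located the recovery threshold of nonconvex group IRLS. For $q\le2/3$ and $\theta\le4/5$, the plain iteration removes the entire gap between the group Lasso and the counting bound. Its success comes from the path it follows, since it can succeed when all global minimizers fail.

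Three questions remain open. The first is whether failure below $\delta_q$ is always permanent, which we have proved only in the range of Theorem 2(ii). The second is what happens for bounded group sizes or unbounded dynamic range. The third is how the smoothness penalty of [5] changes the curve.

## Appendix A. Preliminary definitions and supporting lemmas

### A.1. Gaussian matrices

The following bounds are standard [16]. They follow from Gordon's inequality, Chevet's inequality with Gaussian concentration, and the Hanson–Wright inequality with a net.

**Lemma A.1.** *Let $G\in\mathbb R^{n_1\times n_2}$ be standard Gaussian, let $W$ be deterministic, and let $t\ge1$. With an absolute constant $C$, each statement holds with probability at least $1-2e^{-t^2/2}$.*

(i) *If $n_1\ge n_2$, all singular values of $G$ are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.*

(ii) $\|WG\|\le C\{\|W\|_F+\|W\|(\sqrt{n_2}+t)\}$.

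(iii) *For symmetric $W$, $\|G^\top WG-(\operatorname{tr}W)I\|\le C\|W\|\{\sqrt{n_1(n_2+t^2)}+n_2+t^2\}$.*

### A.2. Stability of weighted least squares

Here and in the proof of Proposition 2, its assumptions are in force and constants depend only on $\eta$ and $L$. By taking $C_0$ large, we may assume that $d_0$ is as small as needed.

Put $A=X/\sqrt n$. We treat the ridge term as an extra block $A_0=I_n/\sqrt m$. Set $\omega_0=m$, $\omega_i=1$ on $\mathbb G$, and $\omega_i=m/J$ on the null groups, so that $\sum_i\omega_i\le3m$. For a family of scalars or vectors, define
$$\|v\|_\omega=\max\Big\{\Big(\sum_i\omega_i\|v_i\|^2\Big)^{1/2},\ \max_i\|v_i\|\Big\}.$$

Let $\mathcal I$ be $\{0,\dots,J\}$, possibly with one group $j\ge1$ deleted. Let $\mathcal E_{\mathcal I}$ be the event that
$$\Big\|\sum_{i\in\mathcal I}\omega_iA_iA_i^\top\Big\|\le C,\quad\max_{i\in\mathcal I}\|A_i\|\le C,\quad\sigma_{\min}(A_{\mathbb G\cap\mathcal I})\ge c,\quad\frac mJ\sum_{i\in\mathcal I\setminus\{0\}}A_iA_i^\top\succeq cI.$$
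By Lemma A.1(i), all these events hold together with probability at least $1-CJe^{-cn}$.

Given a state of the recursion, put $\bar g_0=m\rho$ and $\bar g_i=a_i/(1-a_i)$ for $i\geq1$. Call $g$ *admissible* if $e^{-1}\bar g_i\le g_i\le e\bar g_i$ for all $i\in\mathcal I$. When $\rho=0$, logarithmic differences in coordinate $0$ are read as zero. Define
$$\Omega=\sum_{i\in\mathcal I}g_iA_iA_i^\top,\qquad\mathcal B_0=A_0^\top\Omega^{-1},\qquad\mathcal B_i=(1+g_i)A_i^\top\Omega^{-1}\quad(i\ge1),$$
and write $\mathcal Bv=(\mathcal B_iv)_{i\in\mathcal I}$.

**Lemma A.2.** *On $\mathcal E_{\mathcal I}$, for all admissible $g,g'$ and all $v\in\mathbb R^n$:*

(i) $\|\Omega^{-1}\|\le C$ *and* $\|\mathcal Bv\|_\omega\le C\|v\|$;

(ii) $\|\mathcal B'v-\mathcal Bv\|_\omega\le C\|\log g'-\log g\|_\omega\max_{i\in\mathcal I}\|A_i^\top\Omega^{-1}v\|$.

*Proof.* By (7), $\Omega\succeq c(xJ/m+\rho)I\succeq c\eta I$, and $g_i\le C\omega_i$ for every $i\notin\mathbb G$, including $i=0$. The event $\mathcal E_{\mathcal I}$ gives $\|(A_i^\top u)_i\|_\omega\le C\|u\|$ for every $u$. It also gives the implication
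$$\sum_iA_iw_i=v,\quad w_i=g_i\phi_i\ \ (i\notin\mathbb G)\qquad\Longrightarrow\qquad\|w_{\mathbb G}\|\le C(\|v\|+\|\phi\|_\omega).\tag{A.1}$$
Put $u=\Omega^{-1}v$ and $z_i=A_i^\top u$. Then $\|z\|_\omega\le C\|v\|$, and (A.1) with $w_i=g_iz_i$ proves (i).

For (ii), let $f_i=(1-g_i/g_i')z_i$, with $f_0=0$ if $\rho=0$. Then $\Omega'(u'-u)=-\sum_ig_i'A_if_i$. For a unit vector $w$, part (i) gives
$$|\langle w,u'-u\rangle|\le C\sum_i\omega_i\|\mathcal B_i'w\|\,\|f_i\|\le C\|f\|_\omega.$$
Hence $\|z'-z\|_\omega\le C\|f\|_\omega$. The vectors $w_i=g_i'z_i'-g_iz_i=g_i'(z_i'-z_i+f_i)$ satisfy $\sum_iA_iw_i=0$. By (A.1) with $g'$, we get $\|w_{\mathbb G}\|\le C\|f\|_\omega$. Therefore $\|\mathcal B'v-\mathcal Bv\|_\omega\le C\|f\|_\omega$, which proves (ii). ∎

### A.3. Monotonicity of the threshold condition

**Lemma A.3.** *Suppose that $\Psi(R;\theta,\delta)\ge0$, that $\theta\le\theta'\le\delta'\le\delta$, and that $(\theta',\delta')\ne(\theta,\delta)$. Then $\Psi(R;\theta',\delta')>0$.*

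*Proof.* Put $V=\theta a(1-a)+(1-\theta)x(1-x)$. Differentiating (3) at fixed $R$ gives
$$\partial_\delta x=\frac{x(1-x)}V,\qquad\partial_\theta x=-\frac{(a-x)x(1-x)}V.$$
Since $\delta\ge\theta$, we have $(1-\theta)x\ge\theta(1-a)$. Thus
$$2x(1-\delta)-V\ge\theta(1-a)(1+x-a)>0.$$
Let $U=\Psi+1-\delta$. At any point with $\Psi\ge0$, it follows that $2xU/V>1$ and
$$\theta(1-x)^2(1-R^{-\nu})=(1-x)^2-U<\delta-x=\theta(a-x).$$
At such a point,
$$\partial_\delta\Psi=1-\frac{2xU}V<0,\qquad\partial_\theta\Psi=\frac{2xU}V(a-x)-(1-x)^2(1-R^{-\nu})>0.$$
So along the segment from $(\theta,\delta)$ to $(\theta',\delta')$, the function $\Psi$ has positive derivative wherever it is nonnegative. ∎

## Appendix B. Technical proofs of main results

### Proof of Proposition 1

(i) By (3),
$$\Psi=\theta\{(1-x)^2R^{-\nu}-(1-a)\}-(1-\theta)x(1-x).\tag{B.1}$$
Suppose that $\Psi\ge0$. Then $(1-\theta)x\le\theta(1-x)R^{-\nu}$, so $x\le\theta$ and $\delta<2\theta-\theta^2$. A sequence of such points with $\delta\to2\theta-\theta^2$ would have $x\to\theta$, $a\to1$ and $R\to\infty$, which contradicts the same inequality.

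Also, $R^{-\nu}>(1-a)/(1-x)=1/(1+x(R-1))$. Hence $R>1$ and
$$\theta\ge x>\frac{R^\nu-1}{R-1}\ge\nu R^{\nu-1}.$$
Thus $\delta-\theta\le(1-\theta)x\le\theta R^{-\nu}\le\theta(\theta/\nu)^{\nu/(1-\nu)}$, and $\nu/(1-\nu)=2(1-q)/q$.

(ii) Take $\delta=\theta$ and put $o=\theta/(1-\theta)$. Then $1-a=x/o$, and $x$ decreases from $\theta$ to $0$ as $R$ increases. By (B.1), $\Psi$ has the sign of $H-1$, where
$$H(x)=\frac{(1-x)^2R^{-\nu}}{(1-a)(2-x)}=\frac{x^\nu(1-x)^{2-\nu}}{a^\nu(1-a)^{1-\nu}(2-x)}.\tag{B.2}$$
If $q\le2/3$, then $\nu\ge1/2$, so
$$H^2\le\frac{o(1-x)^3}{a(2-x)^2}\le\frac{o(1-x)^2}{4a}.$$
The function $o(1-x)^2-4a$ is convex in $x$. It is negative at $x=\theta$ and equals $o-4$ at $x=0$. So $H\le1$ when $\theta\le4/5$, and Lemma A.3 gives $\delta_q(\theta)=\theta$.

If $q>2/3$, then $H\sim\frac12o^{1-\nu}x^{2\nu-1}\to\infty$ as $x\to0$. Continuity in $\delta$ gives $\delta_q(\theta)>\theta$. ∎

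### Proof of Proposition 2

For each group $j$, also run the algorithm on the design without $X_j$ and the response $y-X_j\beta_j^*$. A superscript $(j)$ marks this run, which is independent of $A_j$.

Fix a step $k$ and drop its index. In every run, normalize the weights by the deterministic $\ell$ of (5), setting $g_i=\gamma_i/\ell$ and $g_0=m\mu/\ell$. With $\bar\varepsilon=\varepsilon/\sqrt n$, put
$$u=\Omega^{-1}(A\beta^*+\bar\varepsilon),\qquad z_i=A_i^\top u,\qquad\pi=\mathcal B(A\beta^*+\bar\varepsilon),\qquad\hat\tau=\|\pi_0\|=\|u\|/\sqrt m.$$
Also put $h=\beta-\beta^*$ and $\tilde a_j=g_j/(1+g_j)$. The normal equations give
$$\beta_j=g_jz_j=\tilde a_j\pi_j,\qquad\bar\varepsilon-Ah=\frac{g_0}mu,\qquad\mu_{k+1}=\kappa\frac{g_0}m\hat\tau.\tag{B.3}$$

We prove by induction, with $d=C_*^kd_0$ and a suitable constant $C_*$, that
$$\max_i|\log(g_i/\bar g_i)|\le d,\qquad\max_j\|\log g-\log g^{(j)}\|_\omega\le d.\tag{B.4}$$
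The second norm omits coordinate $j$. The claim is trivial at $k=0$. Taking $C_0$ large makes $d$ as small as needed for all $k\le K$. In particular, (B.4) makes all weights admissible.

*Step 1: the random events.* Condition on everything except $A_j$. Suppose that $g^{(j)}$ is admissible and that $\mathcal E_{\mathcal I}$ holds with $j$ deleted. Neither condition involves $A_j$.

Let $\xi_j=A_j^\top u^{(j)}$, and let $\hat\pi_i$ be the unit vector along $\pi_i^{(j)}$, or zero if this vector vanishes. Let $W$ have rows $\sqrt{\omega_i}\,\hat\pi_i^\top\mathcal B_i^{(j)}$ for $i\neq j$. Lemma A.2(i) gives
$$\|W\|\le C,\qquad\|W\|_F^2\le Cm,\qquad\|\mathcal B_i^{(j)}\|\le C,\qquad\|\mathcal B_i^{(j)}\|_F^2\le CT.$$
Apply Lemma A.1 with $t^2=12\log J\le T$. It gives
$$\|\xi_j\|=(1+O(d_0))\hat\tau^{(j)},\qquad|\langle\xi_j,\beta_j^*\rangle|\le Cd_0\hat\tau^{(j)}b_j,\tag{B.5}$$
$$A_j^\top(\Omega^{(j)})^{-1}A_j=n^{-1}\operatorname{tr}\big[(\Omega^{(j)})^{-1}\big]I+O(d_0),\tag{B.6}$$
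$$\max_{i\ne j}\|\mathcal B_i^{(j)}A_j\|\le Cm^{-1/2},\qquad\|WA_j\|\le Cd_0.\tag{B.7}$$
Let $\bar\Omega$ be built from the deterministic weights $\bar g$. Conditioning on $A$ instead, on the event $\mathcal E_{\mathcal I}$ with no group deleted, gives $\|\bar\varepsilon\|\le2\sigma$ and
$$\bar\varepsilon^\top\bar\Omega^{-1}\bar\varepsilon=\sigma^2\{n^{-1}\operatorname{tr}\bar\Omega^{-1}+O(d_0)\},\qquad|\bar\varepsilon^\top\bar\Omega^{-1}A\beta^*|\le Cd_0\sigma\|\bar\Omega^{-1}A\beta^*\|.\tag{B.8}$$
Since $d_0\ge J^{-1/2}$, we have $K\le\log J$. By a union bound, with probability at least $1-1/J$, all the events $\mathcal E_{\mathcal I}$ hold and all these estimates hold whenever their premises do. The rest of the proof is deterministic.

*Step 2: the trace.* Put $\chi=n^{-1}\operatorname{tr}\Omega^{-1}$, $\Omega_{-j}=\Omega-g_jA_jA_j^\top$ and $Q_j=A_j^\top\Omega_{-j}^{-1}A_j$. By (B.4), $\Omega_{-j}^{-1}=(\Omega^{(j)})^{-1}+O(d)$. The matrix $\Omega_{-j}^{-1}-\Omega^{-1}$ has rank at most $T$ and norm at most $C$. So (B.6) gives $Q_j=\chi I+O(d)$.

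By the Woodbury identity,
$$n=\operatorname{tr}(\Omega^{-1}\Omega)=\sum_{j\geq1}\operatorname{tr}\{g_jQ_j(I+g_jQ_j)^{-1}\}+n\chi g_0/m.$$
The function $\varphi(t)=m^{-1}\sum_{j\geq1}\bar g_jt/(1+\bar g_jt)+\rho t$ is strictly increasing, and $\varphi(1)=1$ by (5). The identity gives $\varphi((\chi-Cd)_+)\le1\le\varphi(\chi+Cd)$. Hence $\chi=1+O(d)$.

*Step 3: each group.* Let $M$ be the largest of all the norms $\|z_i\|$, $i\ge0$, and $\|h_j\|$, $j\ge1$. We have
$$\Omega_{-j}u=(A\beta^*+\bar\varepsilon-A_j\beta_j^*)-A_jh_j.$$
Apply Lemma A.2(ii) to this right-hand side, with weights $g$ and $g^{(j)}$. It gives
$$\pi_i=\pi_i^{(j)}-\mathcal B_i^{(j)}A_jh_j+r_i\quad(i\ne j),\qquad\|r\|_\omega\le CdM.\tag{B.9}$$
Coordinate $0$ reads $u=u^{(j)}-(\Omega^{(j)})^{-1}A_jh_j+O(dM)$. Therefore $\hat\tau^{(j)}=\hat\tau+O(dM)$. Multiplying by $A_j^\top$ and using Step 2 also gives $z_j=\xi_j-h_j+O(dM)$.

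Put $\zeta_j=\pi_j-\beta_j^*=z_j+h_j$. By (B.5) and $\hat\tau\le M$,
$$\|\zeta_j\|=\hat\tau+O(dM),\qquad|\langle\zeta_j,\beta_j^*\rangle|\le CdMb_j.\tag{B.10}$$
By definition,
$$z_j=(1-\tilde a_j)(\beta_j^*+\zeta_j),\qquad h_j=-(1-\tilde a_j)\beta_j^*+\tilde a_j\zeta_j.\tag{B.11}$$
Both $\tilde a_j/a_j$ and $(1-\tilde a_j)/(1-a_j)$ are $1+O(d)$. So (8) gives $M\le C\tau+\hat\tau+CdM$, and hence $M\le C(\tau+\hat\tau)$.

*Step 4: the noise level.* By (B.3), $\langle u,\bar\varepsilon\rangle=\sum_j\langle z_j,h_j\rangle+g_0\hat\tau^2$. Insert (B.10) and (B.11), and use (8) and $a_j\le\omega_j$. This gives
$$\langle u,\bar\varepsilon\rangle=\Big(m-\sum_ja_j^2\Big)\hat\tau^2-\sum_j(1-a_j)^2b_j^2+O\big(dm(\tau+\hat\tau)^2\big).$$
On the other hand, Lemma A.2(ii) gives $u=\bar\Omega^{-1}(A\beta^*+\bar\varepsilon)+O(d\sqrt m\,M)$. We also have $n^{-1}\operatorname{tr}\bar\Omega^{-1}=1+O(d)$ and $\sigma\le\sqrt m\,\tau$. So (B.8) yields
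$$\langle u,\bar\varepsilon\rangle=\sigma^2+O\big(dm(\tau+\hat\tau)^2\big).$$
Comparing the two expressions and using (6) and (7), we get $\hat\tau=(1+O(d))\tau$.

Now $M\le C\tau$, and (B.10) and (B.11) give
$$\|\pi_j\|=(1+O(d))\sqrt{b_j^2+\tau^2},\qquad\|h_j\|=(1+O(d))E_j.$$
With (B.3), this proves the conclusion at step $k$ and the first half of (B.4) at step $k+1$.

*Step 5: closing the induction.* Fix $j$ and put $v_i=\mathcal B_i^{(j)}A_jh_j$. Then $\|v_i\|\le C\tau/\sqrt m$ by (B.7), while $\|\pi_i\|\ge\tau/2$ for every $i\ge0$. Expanding the norm in (B.9) gives
$$\Big|\log\frac{\|\pi_i\|}{\|\pi_i^{(j)}\|}\Big|\le C\Big(\frac{|\langle\hat\pi_i,v_i\rangle|}{\tau}+\frac{\|v_i\|^2}{\tau^2}+\frac{\|r_i\|}\tau\Big).$$
By (B.7) and (B.9), the three terms have $\|\cdot\|_\omega$-norms at most $Cd_0$, $Cm^{-1/2}$ and $Cd$. Since $\log\tilde a_i$ is a 1-Lipschitz function of $\log g_i$, (B.3) gives the second half of (B.4) at step $k+1$. ∎

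### Proof of Lemma 1

In $\mathbb R^2$, put $w_j=a_j(b_j,\tau)$ and $e_j=((1-a_j)b_j,\,a_j\tau)$. Then $\|w_j\|=N_j$ and $\|e\|^2=m\tau^2$. Use $\ell'a_j'/\bar\gamma_j'=1-a_j'$ and $\sum_ja_j=\sum_ja_j'=m$. Direct expansion gives
$$\ell'\sum_j\frac{\langle w_j',w_j-w_j'\rangle}{\bar\gamma_j'}=m\tau\tau'-\langle e,e'\rangle,$$
which is nonnegative by the Cauchy–Schwarz inequality. Hence
$$\sum_j\frac{N_j^2-(N_j')^2}{\bar\gamma_j'}\ge\sum_j\frac{\|w_j-w_j'\|^2}{\bar\gamma_j'}\ge\sum_j\frac{(N_j-N_j')^2}{\bar\gamma_j'}.$$
Since $\bar\gamma_j'=N_j^{2-q}$, concavity of $t^{q/2}$ gives (9).

Next, $(2-q)(2-\nu)=2$ and $a_j/x=R_j(1-a_j)/(1-x)$. So the left side of (10) equals
$$\sum_j(1-a_j)^2(1+b_j^2/\tau^2)=\sum_j(1-a_j)^2+\sum_ja_j(1-a_j)=J-m.\qquad∎$$

### Proof of Lemma 2

*Regime (P).* Put $c_0=(\delta-\theta)/4$. By (7), $a_j\ge x\ge2c_0$ and $\tau\le C$ at every step. Thus $\bar\gamma_j\in[c,C]$ on $\mathbb G$, and the numbers $1-a_j$, $j\in\mathbb G$, are comparable. Since $m\tau^2\ge\sum_j(1-a_j)^2b_j^2$, condition (8) follows.

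We first claim that, for large $J$, every state satisfies
$$(1-x)^2\frac1J\sum_jR_j^{-\nu}\le1-\frac mJ-c.\tag{B.12}$$
We have $R_j^{-\nu}=\phi(a_j)/\phi(x)$, where $\phi(a)=((1-a)/a)^\nu$. The second derivative of $\phi$ has the sign of $1+\nu-2a$. So the least concave majorant of $\phi$ on $[x,1]$ is a chord on some interval $[x,a^\circ]$ and equals $\phi$ afterwards. By Jensen's inequality, there are $t\in[0,1]$ and $a\in[x,1]$ with
$$\frac1s\sum_{j\in\mathbb G}a_j=(1-t)x+ta,\qquad\frac1s\sum_{j\in\mathbb G}\phi(a_j)\le(1-t)\phi(x)+t\phi(a).$$

If the claim fails, pass to a convergent subsequence and put $\theta'=\lim ts/J\le\theta$. In the limit, $x\in[2c_0,\delta]$ and
$$\theta'a+(1-\theta')x=\delta,\qquad(1-x)^2\Big(1-\theta'+\theta'\frac{\phi(a)}{\phi(x)}\Big)\ge1-\delta.$$
If $\theta'=0$ or $a=1$, the left side of the inequality equals $(1-x)(1-\delta)$, which is impossible. Otherwise $\Psi(R;\theta',\delta)\ge0$ for some $R$. Lemma A.3 then gives $\Psi(R;\theta,\delta)\ge0$, contrary to $\delta>\delta_q(\theta)$. This proves (B.12).

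Fix $\tau_\circ>0$ and suppose that $\tau_k>\tau_\circ$ for all $k\le K$. In this paragraph, constants may depend on $\tau_\circ$. All $N_j^k$ with $k\le K$ lie in $[c,C]$. Summing (9) gives some $k<K$ with
$$\frac1J\sum_j|N_j^{k+1}-N_j^k|\le CK^{-1/2}.$$
The null groups form a fixed fraction of all groups, so their common value changes by at most $CK^{-1/2}$. Hence $J^{-1}\sum_j|R_j^{k+2}-R_j^{k+1}|\le CK^{-1/2}$. For large $K$, identity (10) at step $k+1$ now contradicts (B.12). So $\tau_k\le\tau_\circ$ occurs within a bounded number of steps.

The last estimate is local, and we allow noise and ridge in it for later use. By (7),
$$1-\frac sm\le\frac{(J/m)\bar\gamma_\circ'+\bar\mu'}{\ell'},$$
so $\ell'\le C(\tau^{2-q}+\kappa\rho\tau)$. Hence there is $C_1\ge1$ such that, whenever $\min_{\mathbb G}a_j\ge c_0$,
$$\max_{\mathbb G}(1-a_j')\le C_1(\tau^{2-q}+\kappa\rho\tau),\qquad\tau'\le C_1(\varsigma+\tau^{2-q}+\kappa\rho\tau).\tag{B.13}$$
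Here $\varsigma=\rho=0$. Taking $\tau_\circ=e^{-1}C_1^{-1/(1-q)}$ gives the stated decay.

*Regime (S).* By induction, $a_j$ is nondecreasing in $b_j$. So $1-a_j$ is largest over $\mathbb G$ on the groups with $b_j=1$. These form a fixed fraction of $\mathbb G$, which gives (8).

Let $R$ be their common weight ratio, and put $w=1/(1+x(R-1))$. For these groups $a_j/x=Rw$, and $1-a_j\le w$ throughout $\mathbb G$. By (7), $\tau^2\le w^2/c_1$ for a constant $c_1\in(0,1)$. Therefore
$$R'\ge R^{2-q}(w^2+c_1)^{1-q/2}.$$
If $w^2\ge1-c_1/2$, then $R'\ge(1+c)R^{2-q}$. Otherwise $xR\ge c$, so $R\ge cJ/m\to\infty$ and $R'\ge c_1R^{2-q}\ge2R^{(3-q)/2}$. In both cases,
$$\log R'\ge c+\tfrac{3-q}2\log R.$$
Finally, $\tau\le C/(xR)\le CJ/R$ by (7). ∎

### Proof of Theorem 1

By (8), $E_j^k\le C\tau_k$. Part (i) follows from Lemma 2 and Proposition 2.

For (ii), Lemma 2 gives $K=O(\log\log J)$ with $\tau_K\le J^{-2/(1-q)}$. If the exponent in the assumption on $T$ and $s$ is large enough, then $C_0^{K+1}d_0\le1$. Put $D_k=\max_j\|\beta_j^k-\beta_j^*\|$. With high probability, $D_K\le C\tau_K$ and the events of Appendix A.2 hold.

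Suppose that $D_k\le1/2$, and put $h=\beta^{k+1}-\beta^*$. On $\mathbb G$ we have $\gamma_j^{k+1}\ge(b_j/2)^{2-q}\ge b_j/4$. Since $\beta^*$ is feasible for step $k+1$, optimality gives
$$\sum_j\frac{\|h_j\|^2}{\gamma_j^{k+1}}=-\sum_{j\in\mathbb G}\frac{\langle\beta_j^*,h_j\rangle}{\gamma_j^{k+1}}\le4\sqrt s\,\|h_{\mathbb G}\|,$$
where groups of zero weight are omitted. Also, $Xh=0$ gives $\|h_{\mathbb G}\|\le C\sqrt{J/m}\,\|h_{\mathbb G^c}\|$. The null weights are at most $D_k^{2-q}$, so $\|h_{\mathbb G^c}\|\le C\sqrt J\,D_k^{2-q}$. Consequently
$$D_{k+1}\le\|h\|\le CJD_k^{2-q}.$$
For large $J$ we have $(CJ)^{1/(1-q)}D_K\le e^{-1}$, and iterating this bound proves (ii). ∎

### Proof of Theorem 2

For equal group norms, (8) holds with $L=\sqrt{m/s}$, and the state is a single ratio $R$. Write $(\theta,\delta)$ for $(s/J,m/J)$ in the following formulas. The numbers $a$ and $x$ are given by (3), and
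$$\frac1{\tau^2}=\frac a{1-a}+\frac{1-x}{1-a}\Big(1+\frac{\delta-\theta}{\theta(1-a)}\Big),\qquad R'=\Phi(R):=\Big\{\frac{a^2}{x^2}\Big(1+\frac1{\tau^2}\Big)\Big\}^{1-q/2}.$$
The normalized objective $s^{-1}\sum_jN_j^q$ equals
$$f_q(R;\theta,\delta)=a^q(1+\tau^2)^{q/2}+\frac{1-\theta}\theta(x\tau)^q.$$
These formulas and the algebra of Lemma 1 are valid for all real $0<\theta\le\delta<1$. The map $\Phi$ is continuous and increasing. By (10), $\Phi(R)-R$ has the sign of $-\Psi$.

(i) By Lemma A.3, some $R^\dagger$ satisfies $\Psi(R^\dagger;\theta,\delta)>0$ at the limiting parameters. The same holds at $(s/J,m/J)$ for large $J$. The orbit of $1$ therefore stays below $R^\dagger$, so $\tau_k\ge c$ for all $k$. Since $\sum_jE_j^2=m\tau^2$, Proposition 2 gives (4) as long as $C_0^{k+1}d_0\le1/2$.

(ii) First take $\delta=\theta$. Here $\nu<1/2$. We claim that $H$ in (B.2) has negative derivative wherever $H\ge1$. With $r=(1-a)/a$,
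$$\frac{xH'}H=\nu r-(1-2\nu)-x\Big(\frac{2-\nu}{1-x}-\frac1{2-x}\Big)\le\nu r-(1-2\nu)-x.$$
If $H\ge1$, then $x^\nu\ge2a^\nu(1-a)^{1-\nu}=2ar^{1-\nu}$. Since $x\le a$, this forces $a\ge1/2$, and hence $r^{1-\nu}\le x^\nu$. The weighted arithmetic–geometric mean inequality gives
$$\nu r\le(1-\nu)r\le\nu x+1-2\nu,$$
which proves the claim.

We also have $H(\theta)<1$ and $H(0+)=\infty$. So $\Psi$ has a unique zero $R^\dagger$, is negative below it, and is positive above it. Every orbit of $\Phi$ therefore converges to $R^\dagger$.

As $R\to\infty$, put $w=1-a\to0$. Then $x=O(w)$ and $\tau^2=w/2+O(w^2)$, so
$$f_q=1-\tfrac34qw+O(w^{3q/2})<1.$$
Applying (9) along the orbit of a large $R$ shows that $f_q(R^\dagger)<1$. Hence the orbit of $1$ has $f_q<1$ at some finite step $K$. By continuity, this persists for parameters near $(\theta,\theta)$. Choose $\delta'\in(\theta,\delta_q(\theta))$ accordingly.

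For $\theta<\delta<\delta'$, Proposition 2 gives $\sum_j\|\beta_j^K\|^q\le(1-c)s$ with high probability. By descent, this holds for all $k\ge K$. Since $t^q\ge\min\{t,1\}$, every $\beta$ satisfies
$$\sum_j\|\beta_j\|^q\ge s-\sqrt s\,\|\beta-\beta^*\|.\tag{B.14}$$
This gives (4) for $k\ge K$, and part (i) covers $k<K$. ∎

### Proof of Theorem 3

Call $\alpha_0\in(1,2)$ *bad* if $f_q(R;\theta,\alpha_0\theta)<1$ for some $R\ge1$ and $0<\theta<1/\alpha_0$. Let $\alpha_q$ be the supremum of the bad values.

Bad values exist for every $q$. Take $\delta=\theta$, $x=1/2$, $a=1-w$ and $(1-\theta)/\theta=2w$. Then $\tau^2=w/(3/2-w)$, and
$$f_q=1-\tfrac23qw+O(w^{1+q/2})<1$$
for small $w$. By continuity, every $\alpha_0$ close enough to $1$ is bad.

Now fix any $\alpha_0\in(1,2)$ and choose $\theta<2-\alpha_0$. As $R\to\infty$, we have $x\to x_\infty=(\alpha_0-1)\theta/(1-\theta)<\theta$. Therefore
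$$f_1=1-(1-a)\Big\{1-\sqrt{\frac{(1-\theta)x_\infty}{\theta(1-x_\infty)}}+o(1)\Big\}<1$$
for large $R$. So $\alpha_0$ is bad for $q=1$ and for all $q$ close to $1$. This proves the assertions about $\alpha_q$.

Let $\alpha<\alpha_q$, and choose a bad $\alpha_0>\alpha$ with its $\theta$ and $R$. Keep $\lceil s/\theta\rceil$ groups, including $\mathbb G$, and append independent Gaussian rows until there are $\lceil\alpha_0s^*\rceil$ observations. Apply Proposition 2 to this design with $K=0$, $\mu_0=0$, and initial weights $R$ on $\mathbb G$ and $1$ elsewhere.

With high probability, this produces $\tilde\beta$ with $X\tilde\beta=y$ and $\sum_j\|\tilde\beta_j\|^q\le(1-c)s$. Since $\tilde\beta$ has zero loss, every minimizer in the theorem has a penalty at most that of $\tilde\beta$. Inequality (B.14) completes the proof. ∎

### Proof of Theorem 4

Take $c_0$ and $C_1$ from the proof of Lemma 2, and fix $\tau_\circ\le1/2$ with $C_1\tau_\circ^{1-q}\le1/4$. The noiseless recursion first reaches $\tau\le\tau_\circ/2$ after a bounded number of steps. Up to and including that step, all its weights lie in a fixed compact subinterval of $(0,\infty)$.

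On such a range, $\ell$ is bounded above and below, and the derivative of the equation in (5) with respect to $\ell$ is bounded away from zero. By (7), one step of the recursion is then Lipschitz in $(\bar\gamma,\bar\mu,\varsigma,\kappa)$ for the maximum norm, uniformly in $J$. So if $\mu_0$, $\kappa$ and $\varsigma$ are below a small constant, the noisy recursion reaches
$$\tau\le\tau_\circ,\qquad\min_{\mathbb G}a_j\ge c_0$$
in a bounded number of steps.

We may also assume $\kappa\le1/(4C_1)$ and $\varsigma\le\tau_\circ/(2C_1)$. By (B.13), these two inequalities then persist, with
$$\min_{\mathbb G}a_j'\ge\tfrac34,\qquad\tau'\le C_1\varsigma+\tau/2.$$
After a further number of steps independent of $J$, we have $\tau\le3C_1\varsigma$. At that time $\bar\mu$ is bounded below independently of $J$, since $\ell\le C$ and $\tau\ge\varsigma$ give $\bar\mu'\ge c\kappa\varsigma\bar\mu$.

From then on, the assumption $\kappa\ge C\varsigma^{1-q}$ gives
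$$\frac{\bar\gamma_\circ'}{\bar\mu'}=\frac{(x\tau)^{2-q}}{\kappa\rho\tau}\le\frac{\tau^{1-q}}\kappa\cdot\frac x\rho\le\frac12\cdot\frac{\bar\gamma_\circ}{\bar\mu}.$$
As $x\le\bar\gamma_\circ/\bar\mu$, it follows that $x_k\to0$ uniformly in $J$. Also, (B.13) gives $1-a_j\le C\kappa\varsigma$ on $\mathbb G$. Hence
$$\sum_jE_j^2=\frac{\sigma^2\sum_ja_j^2+m\sum_j(1-a_j)^2b_j^2}{m-\sum_ja_j^2}\le\sigma^2\,\frac{s+Jx^2+C\kappa^2s}{m-s-Jx^2}.$$
Moreover, $N_j=x\tau$ off $\mathbb G$ and $N_j\ge3/4$ on $\mathbb G$. Condition (8) holds with $L=\Lambda/\varsigma$, and $d_0\to0$. Proposition 2 at a large fixed $k$ gives all three assertions, because $s/(m-s)=s^*/(n-s^*)$. ∎
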